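\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\bu}{\mathbf u}
\newcommand{\innerp}[1]{\langle {#1} \rangle}

\title{PCM quantization with linear reconstruction can attain the optimal rate away from the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\parbox{11cm}{{\it Abstract}\quad
We study undithered PCM quantization with step $\delta$ of tight frame expansions in $\R^d$, $d\ge2$, for signals in a shell $r\le\|x\|\le\kappa r$. For unit-norm tight frames, the error of canonical linear reconstruction does not in general tend to zero as the number $N$ of vectors grows. We show that this changes when only the mean square length of the vectors is required to be one. If $r/\delta$ is fixed and large enough in terms of $d,\kappa,\epsilon$, there are tight frames with lengths at most $1+\epsilon$ whose canonical reconstruction has worst-case error $O((\log N)^d/N)$. With an alternative dual frame and no bound on individual lengths, the order $1/N$ is attained for all fixed $r$ and $\delta$, and no decoder does better. If instead $\delta\to0$ first, the least worst-case error of canonical reconstruction, among tight frames whose lengths differ by at most a fixed factor $\kappa_0\in(1,\kappa)$, is $\delta N^{-1/2-1/(2d)+o(1)}$.}
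\end{center}
\begin{center}
\vspace{0.2cm}
\parbox{11cm}{{\it Key words and phrases}\quad Tight frames; PCM quantization error; linear reconstruction; M\"obius inversion; discrepancy}
\end{center}
\vspace{0.2cm}
\begin{center}
\parbox{11cm}{{\it AMS Subject Classification 2020}\quad 42C15; 94A29; 11K38}
\end{center}

\section{Introduction}

A signal is often digitized by taking more linear measurements than its dimension and rounding each of them. One would like the extra measurements to improve the accuracy, even when the rounding and the recovery are both as simple as possible. Let $x\in\R^d$ with $d\ge2$. As in \cite{ZX}, we call $\F=\{e_j\}_{j=1}^N\subset\R^d$ a {\em tight frame} if
$$
x=\frac dN\sum_{j=1}^N\innerp{x,e_j}e_j\qquad\text{for all }x\in\R^d .
$$
This normalization forces $\sum_j\|e_j\|^2=N$. The frame is {\em unit-norm} if every $e_j$ has length one. Pulse Code Modulation (PCM) with step $\delta>0$ stores the numbers
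$$
q_j:=Q_\delta(\innerp{x,e_j}),\qquad Q_\delta(t):=\delta\left\lfloor\frac t\delta+\frac12\right\rfloor .
$$
The canonical linear reconstruction and its error are
$$
\tilde x_\F:=\frac dN\sum_{j=1}^Nq_je_j,\qquad E_\delta(x,\F):=\|x-\tilde x_\F\| .
$$
More generally, one may reconstruct by $\sum_jq_jf_j$, where $\{f_j\}$ is a {\em dual frame}, that is, $\sum_jf_je_j^T=I$.

The {\em White Noise Hypothesis} (WNH), which goes back to Bennett \cite{Ben}, treats the rounding errors as independent uniform random variables. It predicts an error of order $\delta N^{-1/2}$ for the canonical dual, and nothing better for any other dual. A count of quantization cells shows that no decoder improves on the order $1/N$ \cite{GVT}. That order is reached by nonlinear consistent reconstruction in several settings \cite{GVT,PW}, and by linear reconstruction if PCM is replaced by $\Sigma\Delta$ quantization \cite{BPY}. It is commonly regarded as out of reach for PCM with linear reconstruction; see \cite[Section 2.2.2]{BJKS}.

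Without the WNH, the known results are even less favorable. Wang and Xu \cite{WX} asked whether a suitable increase of the redundancy can make $E_\delta(x,\F)$ arbitrarily small when $\|x\|$ is large compared with $\delta$. For unit-norm tight frames they found an error floor, whose sharpness in dimensions $d\ge3$ is due to Zhou and Xu \cite{ZX}.

\begin{theorem}[\cite{WX,ZX}]\label{th:old}
Let $\F_m$ be unit-norm tight frames that are asymptotically equidistributed on $\MS^{d-1}$. If $\|x\|=r$, then
$$
\lim_{m\to\infty}E_\delta(x,\F_m)\le C_d\,\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}} .
$$
The reverse inequality holds, with another positive constant, when $r/\delta$ is large and its fractional part lies in a suitable interval depending on $d$.
\end{theorem}

By averaging over rotations, this limit is a lower bound for $\sup_{\|x\|=r}E_\delta(x,\F)$ for every unit-norm tight frame; see \eqref{eq:average}. The floor does vanish on certain exceptional circles in $\R^2$ \cite[Theorem 1.3(iii)]{WX}. For random sub-Gaussian frames, Melnykova and Y{\i}lmaz \cite{MY} proved bounds that agree with the WNH up to a term which need not vanish as $N\to\infty$.

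In this paper we show that neither the floor nor the rate $N^{-1/2}$ is inherent in PCM with linear reconstruction. We consider signals in a shell, and set
$$
\Omega:=\{x\in\R^d:\ r\le\|x\|\le\kappa r\},\qquad R:=r/\delta,\qquad r>0,\ \kappa>1 .
$$
A neighborhood of the origin has to be excluded. Indeed, $\|e_j\|^2\le N/d$, so all signals with $\|x\|<\frac\delta2\sqrt{d/N}$ are quantized to zero. Our first result keeps the quantizer and the reconstruction formula unchanged.

\begin{theorem}\label{th:canonical}
Let $d\ge2$, $\kappa>1$ and $\epsilon>0$. There is $R_0=R_0(d,\kappa,\epsilon)$ such that, if $R\ge R_0$, then for every $N\ge d$ there is a tight frame $\F=\{e_j\}_{j=1}^N$ with $\max_j\|e_j\|\le1+\epsilon$ and
$$
\sup_{x\in\Omega}E_\delta(x,\F)\le C\delta\,\frac{(\log N)^d}{N},
$$
where $C$ depends only on $d,\kappa,\epsilon$ and $R$.
\end{theorem}

The quantized coefficients here lie in a finite alphabet that does not depend on $N$. For $\epsilon=0$ the frame would be unit-norm, and the conclusion would fail by Theorem \ref{th:old}. The dependence of $R_0$ on $\kappa$ is also necessary (Proposition \ref{pr:wide}). If we allow another dual frame and drop the bound on individual lengths, we obtain the exact order.

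\begin{theorem}\label{th:dual}
Let $d\ge2$, $\kappa>1$ and $r,\delta>0$. There are $c,C>0$, depending only on $d,\kappa$ and $R$, such that the following hold for every $N\ge d$.
\begin{enumerate}
\item[(i)] There are a tight frame $\{e_j\}_{j=1}^N$ and a dual frame $\{f_j\}_{j=1}^N$ with $\sum_j\|f_j\|\le C$ and
$$
\sup_{x\in\Omega}\Big\|x-\sum_{j=1}^Nq_jf_j\Big\|\le \frac{C\delta}{N}.
$$
\item[(ii)] For every tight frame of $N$ vectors and every map $\Phi:(\delta\Z)^N\to\R^d$,
$$
\sup_{x\in\Omega}\|x-\Phi(q_1,\dots,q_N)\|\ge \frac{c\delta}{N}.
$$
\end{enumerate}
\end{theorem}

Part (ii) is the classical cell-counting bound, stated for comparison. If offsets could be added before rounding, then (i) would follow from Hermite's identity for the floor function. The difficulty in (i) is that there are no offsets.

The constants in these two theorems depend on $R$. Our last result concerns the opposite order of limits, in which $\delta\to0$ first. The WNH is asymptotically correct in this limit for a fixed generic frame \cite{JWW}. For frames adapted to $\delta$, a different exponent appears.

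\begin{theorem}\label{th:fine}
Let $d\ge2$, $r>0$ and $1<\kappa_0<\kappa$. Let $\mathcal E(N,\delta)$ be the infimum of $\sup_{x\in\Omega}E_\delta(x,\F)$ over all tight frames of $N$ vectors with $\max_j\|e_j\|\le\kappa_0\min_j\|e_j\|$. For every $\eta>0$ and all sufficiently large $N$,
$$
c\,N^{-\frac12-\frac1{2d}-\eta}\le\liminf_{\delta\to0}\frac{\mathcal E(N,\delta)}{\delta}\le\limsup_{\delta\to0}\frac{\mathcal E(N,\delta)}{\delta}\le C\,N^{-\frac12-\frac1{2d}},
$$
where $c=c(d,\kappa,\kappa_0,\eta)>0$ and $C=C(d,\kappa)$. The lower bound also holds for the root mean square error over $\Omega$.
\end{theorem}

We do not know whether the logarithm in Theorem \ref{th:canonical}, or the restriction on the lengths in Theorem \ref{th:fine}, can be removed.

Section 2 collects the tools that we need. Theorems \ref{th:canonical}, \ref{th:dual} and \ref{th:fine} are proved in Sections 3, 4 and 5.

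\section{Preliminaries}

{\bf Normalization.}
Since $Q_\delta(t)=\delta Q_1(t/\delta)$, we take $\delta=1$ and $r=R$ from now on. We write $Q=Q_1$, $E=E_1$ and $\Delta(t)=t-Q(t)$. For a tight frame,
\begin{equation}\label{eq:error}
x-\tilde x_\F=\frac dN\sum_{j=1}^N\Delta(\innerp{x,e_j})e_j .
\end{equation}
The Fourier series
\begin{equation}\label{eq:fourier}
\Delta(t)=\sum_{k=1}^\infty\frac{(-1)^{k+1}}{\pi k}\sin(2\pi kt),\qquad t\notin\Z+\tfrac12,
\end{equation}
has uniformly bounded partial sums. We denote the standard basis of $\R^d$ by $\bu_1,\dots,\bu_d$ and the normalized surface measure on $\MS^{d-1}$ by $\nu$. The positive constants $c,C$ may change from line to line. Put
$$
\Omega':=\{x:\ R/2\le\|x\|\le2\kappa R\}.
$$
It is enough to construct frames that are nearly tight.

\begin{lemma}\label{le:tight}
Let $g_1,\dots,g_N\in\R^d$ and $S=\frac dN\sum_jg_jg_j^T$. Suppose that $\frac14I\le S\le4I$. Then $\F=\{S^{-1/2}g_j\}$ is a tight frame, and
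$$
\sup_{x\in\Omega}E(x,\F)\le2\sup_{x\in\Omega'}\Big\|\frac dN\sum_{j=1}^N\Delta(\innerp{x,g_j})g_j\Big\| .
$$
\end{lemma}
\begin{proof}
Tightness is immediate. By \eqref{eq:error}, $x-\tilde x_\F=S^{-1/2}\frac dN\sum_j\Delta(\innerp{S^{-1/2}x,g_j})g_j$, and $S^{-1/2}\Omega\subset\Omega'$.
\end{proof}

Unit-norm tight frames exist for all $N\ge d$ and satisfy $E\le d/2$. Hence Theorem \ref{th:canonical} and Theorem \ref{th:dual}(i) need only be proved for large $N$.

\smallskip
{\bf M\"obius inversion.}
Let $\sigma(t)=\mathbf 1_{\{t\ge1/2\}}-\mathbf 1_{\{t<-1/2\}}$, and let $\mu$ be the M\"obius function. For every real $t$,
\begin{equation}\label{eq:mobius}
Q(t)=\sum_{n\ {\rm odd}}\sigma(t/n),\qquad \sigma(t)=\sum_{n\ {\rm odd}}\mu(n)Q(t/n).
\end{equation}
The sums run over positive odd integers, and the terms with $n>2|t|$ vanish. The first identity counts the thresholds between $0$ and $t$, and the second is its M\"obius inverse. This device is familiar from the Nyman--Beurling criterion \cite{BD}.

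\smallskip
{\bf Gevrey functions} (see \cite{Rod}).
Fix $s=d/(d-1)>1$. A smooth function $f$ on an open interval belongs to $G^s$ if, on each compact subinterval, $|f^{(k)}|\le C^{k+1}(k!)^s$ for some $C$ and all $k$. The class contains cutoff functions. It is preserved by products, derivatives, primitives and real analytic changes of variable. Jackson's theorem \cite[Chapter 4]{Che} says that, for $n\ge2k$, polynomials of degree $n$ approximate $f$ on $[-T,T]$ to within
\begin{equation}\label{eq:jackson}
(CT/n)^k\max_{[-T,T]}|f^{(k)}|,
\end{equation}
with an absolute constant $C$. For $f\in G^s(\R)$ and fixed $T$, taking $k$ to be a small multiple of $n^{1/s}$ gives the bound $C\exp(-cn^{1/s})$.

\smallskip
{\bf Designs and discrepancy.}
A finite subset of $\MS^{d-1}$ is an {\em $n$-design} if every polynomial of degree at most $n$ has the same average over it as over $(\MS^{d-1},\nu)$. By a theorem of Bondarenko, Radchenko and Viazovska \cite{BRV}, there is an $n$-design with at most $C_dn^{d-1}$ points.

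We use Koksma's inequality in the following form. Let $\mathbb P$ be a probability measure with a density on an interval, and let $t_1,\dots,t_M$ lie in that interval. Then
\begin{equation}\label{eq:koksma}
\Big|\sum_{l=1}^MF(t_l)-M\int F\,d\mathbb P\Big|\le{\rm Var}(F)\,\sup_t\big|\#\{l:t_l\le t\}-M\,\mathbb P((-\infty,t])\big| .
\end{equation}

Matou\v sek \cite{Mat} proved that any $n$ points of $\R^d$ have a two-coloring whose discrepancy on half-spaces is at most $C_dn^{1/2-1/(2d)}$. Consequently, if $\mathbb P$ is a probability measure with a density on $\R^d$ and $M\ge1$, there are $v_1,\dots,v_M$ in its support with
\begin{equation}\label{eq:matousek}
\big|\#\{l:v_l\in\mathcal H\}-M\,\mathbb P(\mathcal H)\big|\le C_dM^{\frac12-\frac1{2d}}\qquad\text{for all half-spaces }\mathcal H .
\end{equation}
This follows in the usual way, by taking $2^hM$ independent samples with $h$ large and halving the sample $h$ times with such colorings.

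\smallskip
{\bf GCD sums.}
Dyer and Harman \cite{DH} (see also \cite{ABS}) showed that, for every $\gamma>0$ and every finite set $\mathcal A$ of positive integers,
\begin{equation}\label{eq:gcd}
\sum_{a,b\in\mathcal A}\frac{\gcd(a,b)}{\sqrt{ab}}\le C_\gamma|\mathcal A|^{1+\gamma}.
\end{equation}
For a positive rational $k$, let $T_k$ be the unitary operator $(T_kg)(a)=g(a/k)$ on $\ell^2(\Q_+)$.

\begin{lemma}\label{le:gcd}
Let $g\in\ell^2(\Q_+)$ be supported on at most $J$ points, and let $|\alpha_k|\le1$. For every $\gamma>0$,
$$
\Big\|\sum_{1\le k\le L}\alpha_kT_kg\Big\|\le C_\gamma J^\gamma\sqrt L\,\|g\| ,
$$
where the sum runs over integers $k$.
\end{lemma}
\begin{proof}
After a dilation, the support of $g$ consists of integers. The equation $ka=k'b$ has at most $L\gcd(a,b)/\sqrt{ab}$ solutions with $1\le k,k'\le L$. So \eqref{eq:gcd} gives $\|\sum_{k\le L}T_k\mathbf 1_{\mathcal A}\|^2\le C_\gamma L|\mathcal A|^{1+\gamma}$. By splitting into dyadic level sets, we can bound $|g|$ by a sum of $O(\log2J)$ functions $2^{-i}\|g\|\mathbf 1_{\mathcal A_i}$ with $|\mathcal A_i|\le\min(4^{i+1},J)$. The triangle inequality finishes the proof.
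\end{proof}

\section{Proof of Theorem \ref{th:canonical}}

We first find a distribution of lengths for which the floor vanishes on the whole shell. We then place many vectors with these lengths on each of very few rays.

For an integrable function $w$ on $(0,\infty)$ with bounded support, define
$$
h_w(t):=\int_0^\infty\lambda\,\Delta(\lambda t)\,w(\lambda)\,d\lambda,\qquad
b_w(\rho):=\int_{\MS^{d-1}}h_w(\rho\theta_1)\,\theta_1\,d\nu(\theta).
$$
We use the same notation when $w(\lambda)d\lambda$ is replaced by a measure. By rotational symmetry,
\begin{equation}\label{eq:radial}
\int_{\MS^{d-1}}h_w(\innerp{x,\theta})\,\theta\,d\nu(\theta)=b_w(\|x\|)\frac{x}{\|x\|}.
\end{equation}
By \eqref{eq:mobius}, for $t>0$,
$$
h_w(t)=t\int_0^\infty\lambda^2w(\lambda)\,d\lambda-\sum_{n\ {\rm odd}}\int_{n/(2t)}^\infty\lambda w(\lambda)\,d\lambda .
$$
The sum is locally finite and vanishes for small $t$, and $h_w$ is odd. Hence, if $w\in G^s(0,\infty)$, then $h_w$ and $b_w$ belong to $G^s(\R)$. Here it matters that $0$ is not a threshold of $Q$.

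\begin{lemma}\label{le:solve}
Let $f\in G^s(0,\infty)$ vanish on $(0,1/4]$. There is a real function $u\in G^s(0,\infty)$, supported in $[1/(8\kappa),2]$, such that
$$
b_u=-f\ \text{ on }(0,2\kappa],\qquad\|u\|_\infty\le C_{d,\kappa}\|f\|_{C^{d+1}[1/4,4\kappa]} .
$$
\end{lemma}
\begin{proof}
The density of $\theta_1$ under $\nu$ is proportional to $(1-\theta_1^2)^{(d-3)/2}$. Therefore, for $t>0$,
$$
\int\sigma(t\theta_1)\theta_1\,d\nu=c_d\Big(1-\frac1{4t^2}\Big)_+^{(d-1)/2},\qquad c_d>0 .
$$
By \eqref{eq:mobius},
\begin{equation}\label{eq:bu}
b_u(\rho)=\frac\rho d\int\lambda^2u(\lambda)\,d\lambda-\sum_{n\ {\rm odd}}A_u(\rho/n),
\end{equation}
where
$$
A_u(\rho):=c_d\int\lambda u(\lambda)\Big(1-\frac1{4\lambda^2\rho^2}\Big)_+^{(d-1)/2}d\lambda .
$$
Put $A(\rho)=\sum_{n\ {\rm odd}}\mu(n)f(\rho/n)$. This sum is locally finite, and $\sum_{n\ {\rm odd}}A(\rho/n)=f(\rho)$. It remains to arrange that $A_u=A$ on $(0,2\kappa]$ and $\int\lambda^2u=0$.

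The first condition is an Abel integral equation. Let $\alpha=(d+1)/2$ and
$$
\mathcal I^\alpha g(v):=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}g(v-t)\,dt .
$$
Let $F(v)=v^{(d-1)/2}A(\sqrt v)$ for $v>0$ and $F(v)=0$ for $v\le0$. Then $F\in G^s(\R)$ vanishes for $v\le1/16$. Since $\mathcal I^\alpha$ commutes with differentiation, $g:=\mathcal I^\alpha F^{(d+1)}$ has the same two properties. Moreover,
$$
\mathcal I^\alpha g=\mathcal I^{d+1}F^{(d+1)}=F.
$$
Fix $\chi\in G^s(\R)$ equal to $1$ for $v\le4\kappa^2$ and to $0$ for $v\ge16\kappa^2$, and set
$$
u(\lambda):=\frac{8v^2\chi(v)g(v)}{c_d\Gamma(\alpha)},\qquad v=\frac1{4\lambda^2}.
$$
Since $\lambda\,|d\lambda|=|dv|/(8v^2)$, for $\rho\le2\kappa$ we get
$$
\rho^{d-1}A_u(\rho)=\mathcal I^\alpha(\chi g)(\rho^2)=F(\rho^2)=\rho^{d-1}A(\rho).
$$
Finally, add to $u$ a multiple of a fixed nonnegative $G^s$ bump supported in $[1/(8\kappa),1/(4\kappa)]$, so as to make $\int\lambda^2u=0$. This does not change $A_u$ on $(0,2\kappa]$. The support and the bound for $u$ follow from the formulas.
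\end{proof}

\begin{lemma}\label{le:density}
Let $0<\epsilon\le1$. For all sufficiently large $R$ there is a probability density $w\in G^s(0,\infty)$, supported in $[0,1+\epsilon/2]$, such that $b_w=0$ on $[R/2,2\kappa R]$. Moreover, $\int\lambda^2w\to1$ as $R\to\infty$.
\end{lemma}
\begin{proof}
Choose $w_0(\lambda)=\lambda^{d-1}W(\lambda)$, where $W\in G^s$ is nonnegative, is a positive constant near $0$, and vanishes for $\lambda\ge1+\epsilon/2$. We can arrange that $\int w_0=\int\lambda^2w_0=1$, by mixing a density concentrated near $0$ with one supported in $(1,1+\epsilon/2)$. By polar coordinates and \eqref{eq:fourier},
$$
b_{w_0}(\rho)=c\sum_{k=1}^\infty\frac{(-1)^{k+1}}{k}\int_{\R^d}\sin(2\pi k\rho z_1)\,z_1W(\|z\|)\,dz .
$$
The function $z_1W(\|z\|)$ is smooth and compactly supported. So $b_{w_0}$ and all its derivatives decay faster than any power of $\rho$.

Fix $\chi_1\in G^s$ equal to $0$ for $\rho\le1/4$ and to $1$ for $\rho\ge1/2$. Apply Lemma \ref{le:solve} to $f(\rho)=\chi_1(\rho)b_{w_0}(R\rho)$. The resulting function satisfies $\|u\|_\infty=O(R^{-d-2})$. Put $w_1(\lambda)=R^2u(R\lambda)$. Then
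$$
b_{w_1}(\rho)=b_u(\rho/R)=-b_{w_0}(\rho),\qquad R/2\le\rho\le2\kappa R .
$$
We have $|w_1|=O(R^{-d})$, and $w_1$ is supported in $[1/(8\kappa R),2/R]$, where $w_0\ge cR^{1-d}$. Thus $w_0+w_1\ge0$ for large $R$. Dividing $w_0+w_1$ by its integral, which tends to $1$, gives $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:canonical}]
We may assume $\epsilon\le1$. Fix a large $R$, take $w$ from Lemma \ref{le:density}, and write $h=h_w$. Let $N$ be large.

We choose the directions first. Since $h\in G^s(\R)$, there are an integer $1\le n\le C(\log N)^s$ and a polynomial $p$ of degree at most $n$ with $|h-p|\le1/N$ on $[-2\kappa R,2\kappa R]$. Let $\theta^{(1)},\dots,\theta^{(D)}$ be an $(n+1)$-design with
$$
D\le Cn^{d-1}\le C(\log N)^d .
$$
The design integrates $\theta\mapsto p(\innerp{x,\theta})\theta$ exactly. The integral in \eqref{eq:radial} vanishes for $x\in\Omega'$. Therefore
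\begin{equation}\label{eq:directions}
\Big\|\frac1D\sum_{i=1}^Dh(\innerp{x,\theta^{(i)}})\theta^{(i)}\Big\|\le\frac2N,\qquad x\in\Omega' .
\end{equation}

Next we choose the lengths. Let $M=\lfloor N/D\rfloor$, and take $\lambda_l$ with $\int_0^{\lambda_l}w=(l-\frac12)/M$ for $1\le l\le M$. The function $\lambda\mapsto\lambda\Delta(\lambda t)$ has variation $O(1+|t|)$ on $[0,2]$. By \eqref{eq:koksma},
\begin{equation}\label{eq:lengths}
\Big|\frac1M\sum_{l=1}^M\lambda_l\Delta(\lambda_lt)-h(t)\Big|\le\frac{C(1+|t|)}M,\qquad
\Big|\frac1M\sum_{l=1}^M\lambda_l^2-\int\lambda^2w\Big|\le\frac4M,
\end{equation}
with an absolute constant $C$.

Let $g_1,\dots,g_N$ consist of the $DM$ vectors $\lambda_l\theta^{(i)}$ and $N-DM<D$ copies of $\bu_1$. By \eqref{eq:directions} and \eqref{eq:lengths},
\begin{equation}\label{eq:total}
\sup_{x\in\Omega'}\Big\|\frac dN\sum_j\Delta(\innerp{x,g_j})g_j\Big\|\le C_{d,\kappa}\frac{RD}N .
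\end{equation}
The directions form a $2$-design, so $S=(\int\lambda^2w)I+O(D/N)$. If $R$ and then $N$ are large enough, $S$ satisfies the hypothesis of Lemma \ref{le:tight}, and $(1+\epsilon/2)\|S^{-1/2}\|\le1+\epsilon$. That lemma gives the required frame.
\end{proof}

\begin{remark}
The short vectors can be avoided if $R$ grows slowly with $N$. Let $0<\epsilon<1$ and $R\ge1$. Take a fixed smooth probability density $w$ on $[1-\epsilon/2,1+\epsilon/2]$, vanishing near the endpoints, with $\int\lambda^2w=1$. By \eqref{eq:fourier}, every derivative of $h_w$ is bounded on $\R$, and $b_w(\rho)=O(\rho^{-k})$ for all $k$. Repeat the last proof with $n=\lceil R^2\rceil$, using \eqref{eq:jackson}. The right side of \eqref{eq:directions} becomes $O(R^{-k})$, and $D=O(R^{2d-2})$. This gives tight frames with lengths in $[1-\epsilon,1+\epsilon]$ and
$$
\sup_{x\in\Omega}E(x,\F)\le C_{d,\kappa,\epsilon,k}\big(R^{2d-1}N^{-1}+R^{-k}\big).
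$$
(If $D/N$ is not small, any unit-norm tight frame satisfies this bound.) For $R=N^\eta$ the error is $O(N^{-1+(2d-1)\eta})$. So the lower bound in Theorem \ref{th:fine} does depend on taking $\delta\to0$ first.
\end{remark}

We end this section by showing that $R_0$ cannot be chosen independently of $\kappa$.

\begin{proposition}\label{pr:wide}
For all $\epsilon,R>0$ there are $\kappa>1$ and $c>0$ such that every tight frame with $\max_j\|e_j\|\le1+\epsilon$, of any size, satisfies $\sup_{x\in\Omega}E(x,\F)\ge c$.
\end{proposition}
\begin{proof}
Let $w_\F$ be the empirical distribution of the lengths $\|e_j\|$. Take the inner product of \eqref{eq:error} with $x/\|x\|$ and average over $\|x\|=\rho$. This gives
\begin{equation}\label{eq:average}
\sup_{\|x\|=\rho}E(x,\F)\ge d\,|b_{w_\F}(\rho)| .
\end{equation}
Suppose that the proposition fails. The function $t\mapsto\int\Delta(t\theta_1)\theta_1d\nu$ is continuous. So a weak limit of measures $w_\F$ gives a probability measure $w$ on $[0,1+\epsilon]$ with $\int\lambda^2dw=1$ and $b_w=0$ on $[R,\infty)$. Put
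$$
g(\rho)=\iint\sin(2\pi\rho\lambda\theta_1)\lambda\theta_1\,d\nu(\theta)\,dw(\lambda),\qquad G(\rho)=\sum_{k=1}^\infty\frac{g(k\rho)}k .
$$
The function $g$ is entire, and $g'(0)=2\pi/d$. The standard decay of Bessel functions gives $|g(\rho)|+|G(\rho)|\le C\rho^{-1/2}$. By \eqref{eq:fourier}, $G(\rho)-G(2\rho)=\pi b_w(\rho)=0$ for $\rho\ge R$, so $G=0$ there. Hence $g(\rho)=\sum_{n\ge1}\mu(n)G(n\rho)/n=0$ for $\rho\ge R$. This forces $g\equiv0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:dual}}

In this section the constants depend on $d,\kappa$ and $R$. We first write the identity map on $\Omega$ as a rapidly convergent series of ridge functions, each of which vanishes near the origin.

\begin{lemma}\label{le:ridge}
There are a smooth odd $1$-periodic function $H$ vanishing on $[-1/4,1/4]$, a number $L>4\kappa R$, and vectors $b_n\in\R^d$ with $\|b_n\|\le C\|n\|^{-2d-6}$, such that
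\begin{equation}\label{eq:ridge}
x=\sum_{n\in\Z^d\setminus\{0\}}b_n\,H(\innerp{x,n}/L),\qquad x\in\Omega .
\end{equation}
\end{lemma}
\begin{proof}
The functions $\sin(2\pi kt)$, $k\ge1$, are linearly independent on $(1/4,1/2)$. So we can choose $H$ on $[0,1/2]$, smooth with compact support in $(1/4,1/2)$, such that its odd periodic extension $H(t)=\sum_{k\ge1}H_k\sin(2\pi kt)$ satisfies
$$
H_1=1,\qquad H_k=0\quad(2\le k\le2\kappa).
$$

Let $m=2d+6$, and let $\mathcal X$ be the Banach space of odd $C^m$ maps $\R^d\to\R^d$ supported in $\Omega'$. Fix a smooth radial function $\phi$ supported in $\Omega'$ and equal to $1$ on $\Omega$. For $u\in\mathcal X$ and $L>4\kappa R$, set
$$
U(x)=\sum_{l\in\Z^d}u(x-Ll),\qquad(\mathcal Tu)(x)=\phi(x)\sum_{k>L/(2\kappa R)}H_kU(kx).
$$
The translates of $u$ have disjoint supports, so $\|U\|_{C^m}=\|u\|_{C^m}$. Thus $\mathcal T$ maps $\mathcal X$ into itself, with norm at most
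$$
C\sum_{k>L/(2\kappa R)}|H_k|k^m ,
$$
where $C$ does not depend on $L$. Since $H$ is smooth, we may fix $L$ so that this is at most $1/2$. Then there is $u\in\mathcal X$ with $u(x)+\mathcal Tu(x)=\phi(x)x$.

Let $x\in\Omega$. Then $U(x)=u(x)$. If $2\kappa<k\le L/(2\kappa R)$, then $2\kappa R<\|kx\|\le L/2$, so $U(kx)=0$. It follows that
\begin{equation}\label{eq:dilates}
\sum_{k\ge1}H_kU(kx)=u(x)+\mathcal Tu(x)=x .
\end{equation}
The map $U$ is odd, periodic and of class $C^m$. Hence $U(x)=\sum_{n\ne0}b_n\sin(2\pi\innerp{x,n}/L)$ with $\|b_n\|\le C\|n\|^{-m}$. Substituting this into \eqref{eq:dilates} and exchanging the absolutely convergent sums gives \eqref{eq:ridge}.
\end{proof}

\begin{lemma}\label{le:stair}
Let $T\ge1$ and $\tau>0$. There is a sum $\sum_i\alpha_iQ(\lambda_it)$ of at most $4T^2/\tau$ terms, with $0<\lambda_i\le2$ and $\sum_i|\alpha_i|\le CT^2$, which differs from $H(t)$ by at most $C\tau$ for all $|t|\le T$.
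\end{lemma}
\begin{proof}
If $\tau>1$, take the empty sum. Otherwise put $p_i=\frac14+i\tau$. The function $H$ is odd and Lipschitz, and it vanishes on $[-p_0,p_0]$. So on $[-T,T]$ it is within $C\tau$ of the staircase
$$
\sum_{1\le i\le T/\tau}\big(H(p_i)-H(p_{i-1})\big)\,\sigma\Big(\frac t{2p_i}\Big).
$$
The absolute values of these coefficients add up to at most $CT$. Now expand each $\sigma$ by \eqref{eq:mobius}. Since $|t|/(2p_i)\le2T$, only the terms with $n\le4T$ are needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dual}]
(i) Let $M\ge1$. In the term of \eqref{eq:ridge} with index $n$ we have $|\innerp{x,n}/L|\le\|n\|$. Replace $H$ in that term by the sum from Lemma \ref{le:stair}, with
$$
T=\|n\|,\qquad\tau=\|n\|^{d+5}/M .
$$
The result is a finite sum $\sum_jQ(\innerp{x,e_j})f_j$, in which the pairs $(e_j,f_j)$ have the form $(\lambda_in/L,\alpha_ib_n)$. Its distance from $x\in\Omega$ is at most
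$$
\frac CM\sum_{n\ne0}\|n\|^{-2d-6}\|n\|^{d+5}\le\frac CM .
$$
The index $n$ contributes at most $4M\|n\|^{-d-3}$ vectors $e_j$, each of length at most $2\|n\|/L$. So both the number of vectors and $\sum_j\|e_j\|^2$ are at most $CM$. Also,
$$
\sum_j\|f_j\|(1+\|e_j\|)\le C\sum_{n\ne0}\|b_n\|\|n\|^3\le C .
$$

It remains to obtain duality and tightness without changing the reconstruction. Let $B=I-\sum_jf_je_j^T$, and append the $d$ pairs
$$
\big(\bu_i/(4\kappa R),\ 4\kappa R\,B\bu_i\big),\qquad1\le i\le d.
$$
The new coefficients are quantized to zero on $\Omega$. Now $\sum_jf_je_j^T=I$, and $\sum_j\|f_j\|$ is still bounded. Take $M=cN$ with $c$ small and $N$ large. Then there are at most $N-d$ pairs, and $\frac NdI-\sum_je_je_j^T$ is positive definite. A positive definite matrix can be written as a sum of any prescribed number, at least $d$, of matrices $ee^T$. Append such vectors $e$, each with $f=0$, to obtain exactly $N$ pairs. The frame is now tight, and (i) follows.

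(ii) Along the segment $\{t\bu_1:R\le t\le\kappa R\}$, the value $q_j$ jumps at most $(\kappa-1)R\|e_j\|+1$ times. Since $\sum_j\|e_j\|\le N$, there are at most $CN$ jumps in all. Hence $(q_1,\dots,q_N)$ is constant on a subsegment of length $c/N$. On this subsegment the supremum of the error is at least $c/(2N)$.
\end{proof}

\section{Proof of Theorem \ref{th:fine}}

The difficulty in the lower bound is that, by \eqref{eq:fourier}, the $k$-th harmonic of one vector can cancel the $k'$-th harmonic of another. The next two lemmas limit this cancellation.

\begin{lemma}\label{le:primes}
For every $\eta>0$ there is $c_\eta>0$ such that the following holds for large $N$. If $P$ is a finite set of at least $N^\eta$ primes and $g\in\ell^2(\Q_+)$ is supported on at most $N$ points, then
$$
\Big\|\sum_{p\in P}T_pg\Big\|\ge c_\eta|P|^{1/2}\|g\| .
$$
\end{lemma}
\begin{proof}
Let $\|g\|=1$, $n=|P|$ and $\mathcal S=\frac12\sum_{p\in P}(T_p+T_p^{-1})$. Since $\sum_pT_p$ is normal, $\|\mathcal Sg\|\le\|\sum_pT_pg\|$. The Jacobi--Anger expansion in Bessel functions gives
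$$
\exp\Big(\frac{iz}2(T_p+T_p^{-1})\Big)=\sum_{k\in\Z}i^kJ_k(z)T_p^k .
$$
Therefore, for $|z|\le1$,
$$
\innerp{e^{iz\mathcal S}g,g}=J_0(z)^n\psi(z),\qquad
\psi(z):=\sum_{a,b}g(a)\overline{g(b)}\prod_{p\in P}\frac{i^{k_p}J_{k_p}(z)}{J_0(z)},
$$
where the sum runs over the pairs for which $b/a=\prod_{p\in P}p^{k_p}$ with integers $k_p$. For complex $|z|\le1$ and $k\ne0$, the power series of $J_k$ gives
$$
|J_k(z)|\le\tfrac12e^{1/4}<2-e^{1/4}\le|J_0(z)| .
$$
Thus $\psi$ is holomorphic on the unit disc, with $|\psi|\le\|g\|_1^2\le N$.

Fix an integer $m\ge2/\eta$, and then $t_0\ge1$ with $2(2t_0)^me^{-t_0^2/4}\le1/4$. Let $\Psi(t)$ be the Taylor polynomial of degree $m$ of $\psi(t/\sqrt n)$. By Cauchy's estimates, as $N\to\infty$,
$$
\psi(t/\sqrt n)-\Psi(t)=O(Nn^{-(m+1)/2})=o(1),\qquad|t|\le t_0 .
$$
Also $J_0(t/\sqrt n)^n=e^{-t^2/4}+o(1)$ on this interval. Both estimates are uniform in $t$, $g$ and $P$.

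For real $z$ the operator $e^{iz\mathcal S}$ is unitary. So $|\Psi|\le e^{1/4}+o(1)\le2$ on $[-1,1]$. The extremal property of Chebyshev polynomials gives $|\Psi(t_0)|\le2(2t_0)^m$. Hence $|\innerp{e^{it_0\mathcal S/\sqrt n}g,g}|\le1/2$ for large $N$, and
$$
\frac12\le\big\|e^{it_0\mathcal S/\sqrt n}g-g\big\|\le\frac{t_0}{\sqrt n}\|\mathcal Sg\| .
$$
This proves the lemma with $c_\eta=1/(2t_0)$.
\end{proof}

We write $\Pi_{\mathcal A}$ for multiplication by the indicator of a set $\mathcal A$. For finitely supported $g$, we define $\mathcal Dg:=\sum_{k\ge1}(-1)^kT_kg$ pointwise.

\begin{lemma}\label{le:window}
Let $1<\kappa_0<\kappa$ and $0<\eta<1$. The following holds for large $N$. If $N^\eta\le K\le N$ and $g\in\ell^2(\Q_+)$ is supported on at most $N$ points of $[1,\kappa_0]$, then
$$
\|\Pi_{[K,\kappa K]}\mathcal Dg\|^2\ge N^{-\eta}K\|g\|^2 .
$$
\end{lemma}
\begin{proof}
Let $\|g\|=1$ and $F=\Pi_{[K,\kappa K]}\mathcal Dg$. All $o(1)$ terms below are uniform in $K$ and $g$. Define $\tau>1$ by $\kappa_0\tau^3=\kappa$, fix an integer $m\ge4/\eta$, and put
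$$
q=\lceil\tau K\rceil,\qquad\mathcal J=[1,\kappa_0\tau].
$$
For large $N$ we have $\kappa_0\tau<q\le\tau^2K$. Let $P$ be the set of primes in $(q,\tau^{1/m}q]$, and let
$$
X=\sum_{p\in P}T_{p/q}.
$$
Then $X^lg$ is supported in $\mathcal J$ for $0\le l\le m$. By the prime number theorem, $|P|\ge cK/\log K\ge N^{\eta/2}$. Since $X$ is normal, Jensen's inequality for its spectral measure and Lemma \ref{le:primes} give
\begin{equation}\label{eq:large}
\|X^mg\|\ge\|Xg\|^m\ge K^{m/2}N^{-o(1)} .
\end{equation}

We next bound $X^mg$ in terms of $F$. Define two operators on $\ell^2(\Q_+\cap\mathcal J)$ by
$$
Z=\Pi_{\mathcal J}\sum_{1\le j\le\kappa_0\tau}(-1)^jT_j,\qquad
Y=\Pi_{\mathcal J}\sum_{\substack{1\le k\le\kappa_0\tau q\\ p\nmid k\text{ for all }p\in P}}(-1)^kT_{k/q}.
$$
The operator $Z+I$ moves each point up by a factor of at least $2$. It is therefore nilpotent of bounded order, and $Z^{-1}=-\sum_{i\ge0}(Z+I)^i$ has bounded norm.

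Let $0\le l<m$. Only the integers $k\le\kappa_0\tau q$ contribute to $\Pi_{\mathcal J}T_{1/q}\mathcal DX^lg$. Those with a prime factor in $P$ can be written uniquely as $k=jp$, with $p\in P$ and $j\le\kappa_0\tau$, and then $(-1)^k=(-1)^j$. Thus
$$
ZX^{l+1}g+YX^lg=\Pi_{\mathcal J}T_{1/q}\mathcal DX^lg=\Pi_{\mathcal J}T_{1/q}X^lF .
$$
For the last equality, note that $X$ commutes with $\mathcal D$, and that only the values of $\mathcal Dg$ on $[q/\tau,\kappa_0\tau q]\subset[K,\kappa K]$ are used. Put $B=-Z^{-1}Y$. Iterating this relation gives
$$
X^mg-B^mg=\sum_{l=0}^{m-1}B^{m-1-l}Z^{-1}\Pi_{\mathcal J}T_{1/q}X^lF .
$$
All the intermediate vectors on the right have supports of size at most $N^C$. Each term contains $m-1$ factors $X$ or $Y$. By Lemma \ref{le:gcd}, each such factor multiplies the norm by at most $K^{1/2}N^{o(1)}$. Hence
\begin{equation}\label{eq:small}
\|X^mg-B^mg\|\le K^{(m-1)/2}N^{o(1)}\|F\| .
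\end{equation}

Finally, we show that $B^mg$ cannot cancel $X^mg$. The {\em type} of a positive rational is the list of the exponents of the primes of $P$ in its factorization. Let $\Lambda$ be the set of rationals that have the same type as some point in the support of $g$. The operators $Y$ and $Z^{-1}$ preserve types, so $B^mg$ is supported in $\Lambda$. There are at most $N$ types in $\Lambda$. So, for each $a$, at most $m!\,N$ tuples $(p_1,\dots,p_m)\in P^m$ satisfy $ap_1\cdots p_m/q^m\in\Lambda$. It follows that
$$
\|\Pi_\Lambda X^mg\|\le m!\,N\|g\|_1\le m!\,N^{3/2}.
$$
Since $K^{m/2}\ge N^2$, \eqref{eq:large} now gives
$$
\|X^mg-B^mg\|\ge\|(I-\Pi_\Lambda)X^mg\|\ge K^{m/2}N^{-o(1)} .
$$
Comparing with \eqref{eq:small}, we obtain $\|F\|\ge K^{1/2}N^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:fine}]
We may assume $\eta<1/2$. Fix a large $N$. Consider any sequence $R\to\infty$ and any corresponding sequence of admissible frames; we suppress the index of the sequence. All lengths lie in $[1/\kappa_0,\kappa_0]$. It is enough to show that, along a subsequence,
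\begin{equation}\label{eq:goal}
\lim\int_{1\le\|y\|\le\kappa}E(Ry,\F)^2\,dy\ge cN^{-1-\frac1d-2\eta}.
\end{equation}

By a diagonal argument, we may assume that each $e_j$ converges, and that for all $j,j'$ and all integers $k,k'$ the vector $R(ke_j-k'e_{j'})$ either converges or tends to infinity in norm. Call $j$ and $j'$ equivalent if this vector converges for some nonzero $k,k'$. This is an equivalence relation. Changing the sign of an $e_j$ alters $E$ only on a null set. After such changes, each class $\mathcal C$ has positive integers $a_j$ and a sequence of vectors $z\to z_{\mathcal C}\ne0$ such that
$$
R(e_j/a_j-z)\to v_j\in\R^d,\qquad j\in\mathcal C .
$$
Indeed, we may fix $j_0\in\mathcal C$, clear the denominators in the relations with $e_{j_0}$, and take $z=e_{j_0}/a_{j_0}$. Since $e_j\to a_jz_{\mathcal C}$, we have
\begin{equation}\label{eq:mass}
\sum_{\mathcal C}\|z_{\mathcal C}\|^2\sum_{j\in\mathcal C}a_j^2=N .
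\end{equation}

Insert \eqref{eq:fourier} into \eqref{eq:error}. The error at $Ry$ becomes
$$
\frac dN\sum_{j=1}^N\sum_{k\ne0}\frac{(-1)^{k+1}}{2\pi ik}\exp(2\pi ikR\innerp{y,e_j})\,e_j .
$$
For $y$ uniform on $1\le\|y\|\le\kappa$ and large $R$, the variable $R\innerp{y,e_j}$ modulo $1$ has a uniformly bounded density. So the series converges in $L^2$, uniformly along our sequence. By the Riemann--Lebesgue lemma, the terms $(j,k)$ and $(j',k')$ are asymptotically orthogonal unless $j,j'$ are equivalent and $ka_j=k'a_{j'}=:\omega$. In that case $R(ke_j-k'e_{j'})\to\omega(v_j-v_{j'})$. Hence the limit in \eqref{eq:goal} exists and equals
\begin{equation}\label{eq:limit}
\frac{d^2}{2\pi^2N^2}\sum_{\mathcal C}\|z_{\mathcal C}\|^2V_{\mathcal C},
\end{equation}
where
$$
V_{\mathcal C}=\sum_{\omega=1}^\infty\frac1{\omega^2}\int_{1\le\|y\|\le\kappa}\Big|\sum_{a\mid\omega}(-1)^{\omega/a}\phi_a(\omega y)\Big|^2dy,\qquad
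\phi_a(\xi)=a^2\sum_{\substack{j\in\mathcal C\\ a_j=a}}\exp(2\pi i\innerp{\xi,v_j}).
$$

Fix a class and let $A=\min_{j\in\mathcal C}a_j$, so that $A\le a_j\le\kappa_0A$. The substitution $\xi=\omega y$ gives
$$
V_{\mathcal C}\ge\int_{\R^d}\|\xi\|^{-d-2}\sum_{\|\xi\|/\kappa\le\omega\le\|\xi\|}\Big|\sum_{a\mid\omega}(-1)^{\omega/a}\phi_a(\xi)\Big|^2d\xi .
$$
Let $L=C_1N^{\eta+1/d}$, where $C_1=C_1(d)$ is chosen below. For large $N$ we have $L\le N$. For each $\xi$ in the set
$$
\Xi=\{\xi:\ \kappa AN^\eta\le\|\xi\|\le\kappa AL\},
$$
apply Lemma \ref{le:window} with $K=\|\xi\|/(\kappa A)$ and $g(a/A)=\phi_a(\xi)$. This yields
\begin{equation}\label{eq:decoupled}
V_{\mathcal C}\ge N^{-\eta}(\kappa A)^{-1}(\kappa AL)^{-d-1}\sum_a\int_\Xi|\phi_a(\xi)|^2d\xi .
\end{equation}

We estimate these integrals by the positivity argument of Cassels and Montgomery \cite{Mon}. Let $n_a=\#\{j\in\mathcal C:a_j=a\}$. Fix a continuous function $0\le\Theta\le1$, not identically zero, supported in the unit ball and with nonnegative Fourier transform. Expanding the square and keeping only the diagonal terms, we get
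$$
\int_{\|\xi\|\le\kappa AL}|\phi_a|^2\ge\int\Theta\Big(\frac\xi{\kappa AL}\Big)|\phi_a(\xi)|^2d\xi\ge c_d(\kappa AL)^da^4n_a .
$$
Since $n_a\le N$, the ball $\|\xi\|<\kappa AN^\eta$ contributes at most
$$
C_d(\kappa AN^\eta)^da^4n_a^2\le C_dC_1^{-d}(\kappa AL)^da^4n_a .
$$
Choose $C_1$ so that $C_dC_1^{-d}\le c_d/2$. Then \eqref{eq:decoupled} gives
$$
V_{\mathcal C}\ge cN^{-\eta}L^{-1}A^{-2}\sum_{j\in\mathcal C}a_j^4\ge cN^{-\frac1d-2\eta}\sum_{j\in\mathcal C}a_j^2 .
$$
Together with \eqref{eq:mass} and \eqref{eq:limit}, this proves \eqref{eq:goal}.
\end{proof}

For the upper bound we perturb the basis vectors so that the signal supplies its own dither. The condition \eqref{eq:dither} below is Schuchman's condition \cite{Sch}. The exponent $\frac12+\frac1{2d}$ is also familiar from approximation by sigmoidal ridge functions \cite{Mak}.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:fine}]
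Let $\varphi$ be a Schwartz probability density on $\R^d$ whose Fourier transform $\int\varphi(v)\exp(-2\pi i\innerp{v,\xi})dv$ vanishes for $\|\xi\|\ge1/2$. The normalized square of a suitable band-limited function has these properties. By \eqref{eq:fourier},
\begin{equation}\label{eq:dither}
\int\Delta(t+\innerp{y,v})\varphi(v)\,dv=0,\qquad t\in\R,\quad\|y\|\ge\tfrac12 .
\end{equation}

Put $\gamma=\frac12-\frac1{2d}$ and $M=\lfloor N/d\rfloor$. For $k\ge1$, let $\pi_k$ be the mass of $\varphi$ on $k-1\le\|v\|<k$. Choose $\lfloor\pi_kM\rfloor$ points satisfying \eqref{eq:matousek} for the normalized restriction of $\varphi$ to this region. Add copies of $0$ to obtain $M$ points $v_1,\dots,v_M$ in all.

Let $\frac12\le\|y\|\le2\kappa$. On the $k$-th region, $\Delta(t+\innerp{y,v})$ is a function of $\innerp{y,v}$ with variation at most $Ck$. By \eqref{eq:koksma} and \eqref{eq:matousek}, the quadrature error there is at most $Ck(\pi_kM)^\gamma$. Rounding $\pi_kM$ down, and adding the copies of $0$, costs at most
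$$
\sum_k\min(1,\pi_kM)\le\sum_k(\pi_kM)^\gamma .
$$
Since $\pi_k$ decays faster than any power of $k$, \eqref{eq:dither} gives
\begin{equation}\label{eq:selfdither}
\Big|\sum_{l=1}^M\Delta(t+\innerp{y,v_l})\Big|\le CM^\gamma,\qquad t\in\R,\quad\tfrac12\le\|y\|\le2\kappa .
\end{equation}

The points $v_l$ do not depend on $R$. Let $g_1,\dots,g_N$ consist of the $dM$ vectors $\bu_i+v_l/R$ and fewer than $d$ copies of $\bu_1$. Apply \eqref{eq:selfdither} with $t=x_i$ and $y=x/R$. As $R\to\infty$ with $N$ fixed, we obtain
$$
\sup_{x\in\Omega'}\Big\|\frac dN\sum_j\Delta(\innerp{x,g_j})g_j\Big\|\le CN^{\gamma-1}+o(1).
$$
Moreover, $\|g_j\|=1+o(1)$ and $S=I+O(1/N)+o(1)$. So, when $N$ and then $R$ are large, Lemma \ref{le:tight} gives a tight frame whose lengths differ by a factor of at most $\kappa_0$. Its error on $\Omega$ is at most $CN^{-\frac12-\frac1{2d}}+o(1)$, as required.
\end{proof}

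\end{document}
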